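\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thm-restate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Two Couples, Four Envies:\\
Simpler Proofs of Bounds for Fair Division among Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible items are to be divided among $k\ge2$ non-empty groups containing $n>k$ agents in total. Dupré la Tour proved that, whatever the group sizes, there are binary additive valuations for which envy-freeness up to $c$ items requires $c=\Omega(\sqrt{n-k})$. We prove this theorem from scratch in about half a page, with a constant eight times larger. The proof uses no discrepancy theorem and no case analysis. It rests on one observation: if the partners in each couple have complementary valuations, then the four envies between two couples add up to zero.

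We also give a new proof of the accompanying upper bound $O(\min\{\sqrt{(n-k)\log k},\,n-k\})$ for non-negative additive valuations, in which Kakutani's fixed-point theorem and iterated rounding replace necklace splitting. This bound was known when $k$ is a prime power. Our proof, which is again nonconstructive, gives it for every $k\ge2$.
\end{abstract}

\section{Introduction}

When indivisible items are divided among people with different tastes, some envy is usually unavoidable. A standard way to measure it is envy-freeness up to $c$ items (EF$c$), which asks that each agent stop envying any other bundle once $c$ suitable items are taken out of it. If every agent has a bundle of her own, $c=1$ is always achievable~\citep{LMMS04}. The situation changes when bundles are shared by groups, such as households, whose members each judge the outcome by their own valuation.

For $n$ agents with additive valuations in $k$ groups of sizes $n_1\ge\dots\ge n_k$, \citet{MS22} proved that $c=O(\sqrt n)$ always suffices and that $c=\Omega(\sqrt{n_1/k^3})$ can be necessary. \citet{CLS25} improved the lower bound, and \citet{MM26} raised it to $\Omega(\sqrt{n_1})$ by determining the worst-case order of weighted discrepancy. None of these lower bounds grows with $n$ when the groups have bounded size. \citet{DLT26} settled that case by proving a lower bound of $\Omega(\sqrt{n-k})$, so that $\sqrt n$ is the right order even for couples.

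\paragraph{Lower bound.}
Our main purpose is to give a short, self-contained proof of this last result, in the following form.

\begin{restatable}{theorem}{mainlb}\label{thm:lb}
Let $k\ge2$, and let $n_1,\dots,n_k$ be positive integers with sum $n>k$. There is an instance with these group sizes and with binary additive valuations in which every EF$c$ allocation satisfies
\[
c\ \ge\ \frac1{12}\sqrt{\frac{n-k}{2}+1}.
\]
\end{restatable}

Theorem~1 of \citet{DLT26} is the same statement for $n\ge k+4$, with the bound $\frac1{96}\sqrt{(n-k)/2-1}$. Its proof first shows that all bundle sizes are near their average. A contradiction argument with two cases then shows that each agent values every bundle at roughly her proportional share. Finally it invokes the weighted discrepancy theorem of \citet{MM26}, which in turn relies on a norm inequality for the $0/1$ version of a Hadamard matrix.

We use essentially the instance obtained by unfolding those two papers, and our contribution is the analysis. One cancellation takes the place of the first two steps. What it bounds is the difference between the valuations of two partners, a $\pm1$ vector, so plain orthogonality finishes the proof.

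\paragraph{Proof sketch of the lower bound.}
Split each group into couples whose partners like complementary sets of items. Between any two couples there are four envies, one for each person. They add up to zero and none exceeds $c$, so all lie in $[-3c,c]$. Now let the items come in $d$ types, and let $d$ couples divide the types according to the rows of a Hadamard matrix. Then the bundles, viewed as integer vectors, all lie in a Euclidean ball of radius $4c$. With $\lfloor k/2\rfloor$ items of each type, every coordinate has mean close to $1/2$ and hence variance $\Omega(1)$. The radius is therefore $\Omega(\sqrt d)$.

\paragraph{Upper bound.}
Theorem~\ref{thm:lb} leaves room to improve on $O(\sqrt n)$ only when $n-k=o(n)$. For that regime, \citet{DLT26} introduced a model in which each group has one \emph{private} agent, together with copies of $t$ \emph{consensus} agents common to all groups. We also reprove the upper bound for this model. This part of the paper is independent of the lower bound.

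\begin{restatable}{theorem}{mainub}\label{thm:ub}
Let $k\ge2$ and $t\ge1$, and let $v_1,\dots,v_k,u_1,\dots,u_t$ be non-negative additive valuations. The instance in which group $i$ consists of agents with valuations $v_i,u_1,\dots,u_t$ has an EF$c$ allocation with
\[
c=O\bigl(\min\{\sqrt{t\log k},\,t\}\bigr).
\]
\end{restatable}

Theorem~2 of \citet{DLT26} gives this bound for prime-power $k$, using a necklace-splitting theorem of \citet{JPZ21} that is proved by equivariant topology. For other $k$, a recursion based on gaps between primes costs a factor $\log m/\log k$, where $m\ge k$ is the number of items. Dropping the prime-power assumption is posed there as a problem, which Theorem~\ref{thm:ub} resolves. We need no necklace splitting, prime gaps or recursion, although our rounding step takes more work than the independent rounding used there. Like the original proof, ours leaves the range $t>k$ to the known general square-root bound, and it does not give a polynomial-time algorithm.

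\paragraph{Proof sketch of the upper bound.}
Let the private agents buy fractional bundles with equal budgets, and allow only bundles worth exactly a $1/k$ share to every consensus agent. In an equilibrium, each private agent holds her favorite bundle from a common menu, so there is no envy. This remains true if we modify each bundle while keeping $t+2$ numbers fixed: its consensus values, its price, and its value to its owner. Iterated rounding can keep these numbers fixed until the bundle has only $O(t)$ fractional items, which gives error $O(t)$. An exponential potential guides the remaining steps and gives error $O(\sqrt{t\log k})$ when $t\le k$.

\medskip
In a general instance, we may declare one member of each group private and the other $n-k$ agents consensus agents. Doing so only adds constraints, so Theorem~\ref{thm:ub} has the following consequence.

\begin{corollary}
Every instance with $k\ge2$ non-empty groups and $n>k$ agents with non-negative additive valuations has an EF$c$ allocation with $c=O(\min\{\sqrt{(n-k)\log k},\,n-k\})$.
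\end{corollary}

For all $n>k\ge2$, the best guarantee is thus within a factor $O(\sqrt{\log k})$ of $\sqrt{n-k}$. We do not close this remaining gap.

\subsection{Related work}

EF1 allocations exist for two couples~\citep{BLLST24}, but need not exist for three or more~\citep{GY26}. \citet{CDNS26} use a reduction similar to that of \citet{DLT26} for fair division with externalities. \citet{SSCK26} obtain nearly tight bounds for the weaker requirement of approximate proportionality among groups.

All parts of the hard instance come from earlier work. Pairs of complementary agents were used by \citet{MS22}, and \citet{DLT26} spread such pairs over different groups. Hadamard matrices are the classical source of square-root discrepancy lower bounds~\citep{Spe85,LSV86}, and the idea of repeating each column about $k/2$ times is due to \citet{MM26}. Adding up envies around a cycle is a familiar device in fair division with subsidies~\citep{HS19}.

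The tools in the upper bound are also known, and our contribution is to combine them for this problem. Markets with equal budgets and restricted bundles go back to \citet{HZ79}; see \citet{EMZ21} for general constraints. We take prices in the unit ball with a slack in the budget, a device of \citet{Ber76}. Our rounding follows \citet{BF81}, and iterated rounding has been applied to fairness for groups by \citet{GY26} and \citet{CMV25}. \citet{Ban19} showed in general that iterated rounding can be combined with concentration bounds. Lemma~\ref{lem:round} is a statement of that kind. We prove it directly, with a potential argument in the style of \citet{LRR17} and \citet{BLV22}.

\section{Preliminaries}

There is a finite set $M$ of items, and the agents form $k$ non-empty groups indexed by $[k]=\{1,\dots,k\}$. An additive valuation is a vector $v\in\R_{\ge0}^M$, and the value of a set $A\subseteq M$ is $v(A)=v\cdot\one_A$. The valuation is binary if $v\in\{0,1\}^M$. We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

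An allocation is a partition $(A_1,\dots,A_k)$ of $M$, in which $A_g$ is the bundle of group $g$. For an integer $c\ge0$, it is EF$c$ if, whenever an agent of group $g$ has valuation $v$ and $j\in[k]$, some set $R\subseteq A_j$ of at most $c$ items satisfies $v(A_g)\ge v(A_j\setminus R)$. The \emph{envy} of this agent toward group $j$ is the possibly negative number $v(A_j)-v(A_g)$. With binary valuations, every envy in an EF$c$ allocation is at most $c$.

If $d$ is a power of two, there is a matrix $H\in\{\pm1\}^{d\times d}$ with $H^{\mathsf T}H=dI$, namely a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Such a matrix is called a Hadamard matrix.

\section{Proof of the lower bound}

\mainlb*

\begin{proof}
\emph{The instance.} Pair up agents within their groups to form $t=\sum_g\lfloor n_g/2\rfloor\ge(n-k)/2$ couples. Let $d$ be the power of two with $d\le t<2d$, and let $h_1,\dots,h_d$ be the rows of a $d\times d$ Hadamard matrix $H$. There are $d$ types of items and $\lfloor k/2\rfloor$ items of each type. In couple $i\le d$, one partner values exactly the types where $h_i$ is $+1$, and the other exactly those where it is $-1$. In each remaining couple, one partner values all items and the other none. An unpaired agent values all items, and we give her an imaginary partner who values none, which does not affect EF$c$. Now every group contains a couple, and the values that two partners assign to a bundle add up to its size.

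\smallskip
\emph{Four envies.} Let $(A_1,\dots,A_k)$ be EF$c$. Take any couple in a group $g$ and any couple in a group $j$. The two envies of the first couple toward $j$ and the two envies of the second toward $g$ add up to
\[
\bigl(|A_j|-|A_g|\bigr)+\bigl(|A_g|-|A_j|\bigr)=0.
\]
Each of the four is at most $c$, so each is at least $-3c$. Hence all envies lie in $[-3c,c]$.

\smallskip
\emph{Orthogonality.} Let $x_j\in\Z^d$ count the items of each type in $A_j$, and let $g(i)$ be the group of couple $i$. Since $H$ is invertible, some $z\in\R^d$ satisfies $h_i\cdot z=h_i\cdot x_{g(i)}$ for all $i\le d$. Then $h_i\cdot(x_j-z)$ is the difference between the two envies of couple $i$ toward $j$, so its absolute value is at most $4c$. Thus, for every $j$,
\[
\|x_j-z\|^2=\frac1d\sum_{i=1}^d\bigl(h_i\cdot(x_j-z)\bigr)^2\le16c^2.
\]
The mean of $x_1,\dots,x_k$ is $p\one$, where $p=\lfloor k/2\rfloor/k\in[\frac13,\frac12]$. Averaging over $j$, and using $a^2\ge a$ for each integer coordinate $a$ of $x_j$, we get
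\[
16c^2\ \ge\ \sum_{\tau=1}^d\bigl(p-2pz_\tau+z_\tau^2\bigr)\ \ge\ d\,(p-p^2)\ \ge\ \frac{2d}{9}\ \ge\ \frac{t+1}{9}.
\]
Therefore $c\ge\frac1{12}\sqrt{t+1}\ge\frac1{12}\sqrt{(n-k)/2+1}$.
\end{proof}

\section{Proof of the upper bound}

\mainub*

We first work with private valuations $v_i$ and consensus valuations $u_\ell$ in $[0,1]^M$. Say that an allocation has \emph{error at most $T$} if
\[
v_i(A_j)-v_i(A_i)\le T
\quad\text{and}\quad
u_\ell(A_j)-u_\ell(A_i)\le T
\qquad\text{for all } i,j,\ell.
\]
The least achievable error is the private-envy discrepancy of \citet{DLT26}. The next lemma is taken from that paper, which builds on \citet{MS22}. For completeness, we prove it in the appendix.

\begin{restatable}{lemma}{reduction}\label{lem:reduce}
Let $T\ge1$ be an integer. Suppose that every instance with $k$ private and $2t$ consensus valuations, with item values in $[0,1]$, has an allocation of error at most $T$. Then every instance with $k$ private and $t$ consensus valuations, all non-negative and additive, has an EF$(4T)$ allocation.
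\end{restatable}

A \emph{fractional allocation} is a tuple $x=(x_1,\dots,x_k)$ of vectors in $[0,1]^M$ with $\sum_ix_i=\one$. Our rounding lemma puts each final bundle close to a vector $y_i$ that shares $r$ prescribed linear measurements with $x_i$. The vectors $y_i$ need not form a fractional allocation.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional allocation, let $C_1,\dots,C_k$ be real matrices with $r\ge1$ rows and with columns indexed by $M$, and let $W\subseteq[0,1]^M$ be finite and non-empty. Put $\Lambda=\ln(2k|W|)$. There are an allocation $(A_1,\dots,A_k)$ and vectors $y_1,\dots,y_k\in[0,1]^M$ such that, for all $i\in[k]$ and $w\in W$,
\[
C_iy_i=C_ix_i
\qquad\text{and}\qquad
|w(A_i)-w\cdot y_i|\le\min\bigl\{2r,\,6\sqrt{r\Lambda}\bigr\}.
\]
\end{lemma}

\begin{proof}
We modify the fractional allocation $x$ in steps, never changing a coordinate that equals $0$ or $1$. Let $f_i$ be the current number of fractional coordinates of $x_i$. While $f_i>2r$, we keep $C_ix_i$ fixed. As soon as $f_i\le2r$, initially or after a step, we \emph{release} bundle $i$ and record the current $x_i$ as $y_i$. With $\lambda=\frac15\min\{1,\sqrt{\Lambda/r}\}$, define
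\[
\Phi(x)=\sum_{i\text{ released}}\ \sum_{w\in W\cup(-W)}e^{\psi_{i,w}(x_i)},
\qquad
\psi_{i,w}(z)=\lambda\,w\cdot(z-y_i)+5\lambda^2\sum_{a\in M}z_a(1-z_a).
\]
Each release increases $\Phi$ by at most $2|W|e^{5\lambda^2r/2}$. We claim that, as long as $f=\sum_if_i>0$, some step makes a further coordinate integral without increasing $\Phi$.

Consider the polytope of fractional allocations that keep the integral coordinates of $x$, and keep $C_ix_i$ for every unreleased $i$. Move $x$ to a minimizer of $\Phi$ on this polytope. If a new coordinate has become integral, the claim holds. Otherwise, we look for a direction $\delta=(\delta_1,\dots,\delta_k)$, supported on the $f$ fractional coordinates, that satisfies the following homogeneous linear equations.
\begin{itemize}
\item We require $\sum_i\delta_i=0$. An item with one fractional coordinate has at least two, so this takes at most $f/2$ equations.
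\item For each unreleased $i$, we require $C_i\delta_i=0$. This takes $r<f_i/2$ equations.
\item For each released $i$ with $f_i>0$, take derivatives at $x_i$ in its fractional coordinates. The Hessian of $\sum_we^{\psi_{i,w}}$ is a positive multiple of $G_i-10\lambda^2I$, where $G_i$ is a convex combination of the matrices $\nabla\psi_{i,w}\nabla\psi_{i,w}^{\mathsf T}$. Each entry of $\nabla\psi_{i,w}$ has absolute value at most $\lambda+5\lambda^2\le2\lambda$. So $G_i$ is positive semidefinite with trace at most $4\lambda^2f_i$, and fewer than $f_i/2$ of its eigenvalues are at least $10\lambda^2$. We require $\delta_i$ to be orthogonal to the corresponding eigenvectors.
\end{itemize}
There are fewer than $f$ equations, so a solution $\delta\ne0$ exists, and $x\pm\varepsilon\delta$ lies in the polytope for small $\varepsilon$. If $\delta_i\ne0$ for some released $i$, the second derivative of $\Phi$ along $\delta$ is negative, which contradicts minimality. Hence $\Phi$ is constant along $\delta$. Moving in this direction until a fractional coordinate reaches $0$ or $1$ proves the claim.

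The process thus ends with all bundles released and with $x_i=\one_{A_i}$ for an allocation $(A_1,\dots,A_k)$. The vectors $\one_{A_i}$ and $y_i$ differ in at most $2r$ coordinates. This gives the bound $2r$, which proves the lemma if $\Lambda\ge r$. If $\Lambda<r$, we use that each term of the final potential is at most $\Phi\le e^{\Lambda+5\lambda^2r/2}$. Taking logarithms,
\[
|w(A_i)-w\cdot y_i|\le\frac\Lambda\lambda+\frac{5\lambda r}{2}\le6\sqrt{r\Lambda}.\qedhere
\]
\end{proof}

The fractional allocation that we round is a market equilibrium. To find it we use the theorem of \citet{Kak41}: a correspondence from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point.

\begin{lemma}\label{lem:market}
Let $k\ge2$, let $v_1,\dots,v_k,u_1,\dots,u_s\in\R^M$, and put $\bar x=\one/k$. There are $\pi\in\R^M$, $b\in\R$ and a fractional allocation $x$ such that each $x_i$ is a maximizer of $v_i\cdot z$ over the set
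\[
Q=\bigl\{z\in[0,1]^M:\ \pi\cdot z\le b,\ \ u_\ell\cdot z=u_\ell\cdot\bar x\ \text{ for all }\ell\in[s]\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $L$ be the subspace orthogonal to $u_1,\dots,u_s$, let $B$ be its closed unit ball, and let $P=[0,1]^M\cap(\bar x+L)$. For $\pi\in B$, set
\[
Q(\pi)=\{z\in P:\ \pi\cdot(z-\bar x)\le1-\|\pi\|\}.
\]
The point $\bar x-\pi/k$ lies in $P$, because $k\ge2$, and it satisfies this budget inequality strictly. So the set $D_i(\pi)$ of maximizers of $v_i\cdot z$ over $Q(\pi)$ is non-empty and convex. By convexity, the points that satisfy the inequality strictly are dense in $Q(\pi)$. Each of them also lies in $Q(\pi')$ for all $\pi'\in B$ near $\pi$. Hence a limit of maximizers is a maximizer, that is, $D_i$ has closed graph.

Kakutani's theorem, applied on $B\times P^k$, gives $(\pi,x_1,\dots,x_k)$ such that $x_i\in D_i(\pi)$ for all $i$, and $\pi$ maximizes over $B$ the inner product with $\xi=\sum_i(x_i-\bar x)\in L$. If $\xi\ne0$, then $\pi=\xi/\|\xi\|$, and the $k$ budget inequalities add up to $\|\xi\|\le0$, a contradiction. So $\xi=0$, which says that $\sum_ix_i=\one$. Take $Q=Q(\pi)$.
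\end{proof}

Lemmas~\ref{lem:round} and~\ref{lem:market} together bound the error.

\begin{theorem}\label{thm:error}
Let $k\ge2$ and $s\ge1$. Every instance with private valuations $v_1,\dots,v_k\in[0,1]^M$ and consensus valuations $u_1,\dots,u_s\in[0,1]^M$ has an allocation of error at most
\[
\min\Bigl\{4(s+2),\ 12\sqrt{(s+2)\ln\bigl(2k(k+s)\bigr)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Take $x$, $\pi$ and $Q$ from Lemma~\ref{lem:market}. Apply Lemma~\ref{lem:round} with $W=\{v_1,\dots,v_k,u_1,\dots,u_s\}$, letting $C_i$ have the $r=s+2$ rows $u_1,\dots,u_s,\pi,v_i$. Since $C_iy_i=C_ix_i$, each $y_i$ lies in $Q$ and maximizes $v_i\cdot z$ there. Therefore
\[
v_i\cdot y_j\le v_i\cdot y_i
\quad\text{and}\quad
u_\ell\cdot y_j=u_\ell\cdot y_i
\qquad\text{for all } i,j,\ell.
\]
Replacing $y_i$ and $y_j$ by $\one_{A_i}$ and $\one_{A_j}$ changes each side by at most the bound of Lemma~\ref{lem:round}.
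\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Theorem~\ref{thm:error} with $s=2t$, followed by Lemma~\ref{lem:reduce}, gives an EF$c$ allocation with $c=O(\min\{t,\sqrt{t\log(k+t)}\})$. This proves the theorem when $t\le k$.

The range $t>k$ is covered by the consensus division theorem of \citet{MS22}. It states that, for any $N$ non-negative additive valuations and any $k$, some allocation is EF$c$ for the instance in which all $N$ valuations appear in every group, where $c=O(\sqrt N)$ with an absolute constant. Taking $N=k+t<2t$ gives $c=O(\sqrt t)$, which suffices.
\end{proof}

\appendix

\section{Deferred proof for the upper bound}

\reduction*

\begin{proof}
Add worthless items until $|M|\ge3kT$. Deleting them at the end preserves EF$(4T)$. For $T$ rounds, let the private agents take turns picking a most valuable remaining item. Let $F_i$ be the set of $T$ items picked by agent $i$, and let $M'$ be the set of unpicked items. If $\theta_i$ is the least $v_i$-value of an item in $F_i$, then $v_i(F_i)\ge T\theta_i$ and $v_i\le\theta_i$ on $M'$. For each $\ell$, let $S_\ell$ consist of $2kT$ items of $M'$ with the largest $u_\ell$-values, and let $\eta_\ell$ be the least of these values.

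Apply the hypothesis to the item set $M'$, with private valuations $v_i/\theta_i$ and with the $2t$ consensus valuations
\[
X\mapsto|X\cap S_\ell|
\qquad\text{and}\qquad
X\mapsto u_\ell(X\setminus S_\ell)/\eta_\ell.
\]
If a denominator is zero, so is its numerator, and we read $0/0$ as $0$. All item values lie in $[0,1]$, so we obtain a partition $(B_1,\dots,B_k)$ of $M'$ of error at most $T$. Set $A_i=F_i\cup B_i$.

For a private agent, it is enough to remove the $T$ items of $F_j$ from $A_j$, because
\[
v_i(B_j)\le v_i(B_i)+T\theta_i\le v_i(A_i).
\]
For a consensus agent, the $k$ numbers $|B_i\cap S_\ell|$ have mean $2T$ and differ from one another by at most $T$, so they lie in $[T,3T]$. Removing the at most $4T$ items of $F_j\cup(B_j\cap S_\ell)$ from $A_j$ leaves the value
\[
u_\ell(B_j\setminus S_\ell)\le u_\ell(B_i\setminus S_\ell)+T\eta_\ell\le u_\ell(B_i)\le u_\ell(A_i).\qedhere
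\]
\end{proof}

\end{document}
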